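# A Sharp Exploration Threshold for Level Set Estimation Using Randomized Straddle and Related Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation (LSE) asks where an expensive black-box function exceeds a threshold. The randomized straddle algorithm draws its confidence parameter from a chi-squared distribution. Its known guarantee also holds for plain uncertainty sampling, so it does not show whether randomization helps or which distribution to use. This study answers both questions for Matérn-type Gaussian process priors.

We prove that any policy with expected loss $O(t^{-a})$ must, almost surely and infinitely often, query points lying $(1-o(1))\sqrt{2a\log t}$ or more posterior standard deviations from the threshold. This requirement determines the convergence exponent of two families that contain the common pointwise acquisition functions. The exponent is $\min\{\lambda,\rho\}$, where $\rho$ is the Bayes-optimal exponent and $\lambda$ is an explicit tail index of the rule. When $\lambda>\rho$, as for the chi-squared distribution, the loss is within a constant factor of the best adaptive policy. For rough priors, no nondecreasing deterministic confidence schedule achieves this. Averaging the randomized acquisition function over its parameter halves the exponent. We also show that a high-probability bound sought in earlier work is impossible.

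## 1. Introduction

Locating the region where a function exceeds a threshold is a basic task in quality control and reliability analysis. When evaluations are expensive, one fits a Gaussian process (GP) and queries the maximizer of an acquisition function (AF). The straddle AF (Bryan et al., 2005) is $\beta_t^{1/2}\sigma_{t-1}(x)-|\mu_{t-1}(x)-\theta|$. Practitioners keep $\beta_t$ constant, whereas the theory of Gotovos et al. (2013) lets it grow like $\log t$.

Following Takeno et al. (2023), Inatsu et al. (2024) draw $\beta_t$ from the chi-squared distribution $\chi^2_2$. They bound the expected loss by $O(\sqrt{\gamma_t/t})$, where $\gamma_t$ is the maximum information gain. The same bound holds for uncertainty sampling, which ignores the threshold. It therefore cannot tell us whether a growing $\beta_t$ is really conservative, or whether one AF is better than another. They also ask whether the factor $\delta^{-1}$ in their high-probability bound can be reduced to $\sqrt{\log\delta^{-1}}$. This study settles these questions by bounding the loss of the algorithms themselves from both sides.

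### 1.1. Related Work

Gotovos et al. (2013) and Bogunovic et al. (2016) give guarantees in terms of $\gamma_t$. For Matérn kernels, the bound $\gamma_t=\tilde O(t^{d/(2\nu+d)})$ (Vakili et al., 2021; Iwazaki, 2025) turns the result of Inatsu et al. (2024) into the exponent $\nu/(2\nu+d)$. Shekhar and Javidi (2019) exploit the dimension of the near-threshold region, using a tree-based algorithm and the max-value loss. Mason et al. (2022) give instance-dependent bounds for experimental design methods.

Other widely used AFs are due to Bichon et al. (2008) and Ranjan et al. (2008). Bect et al. (2012) observed that both are a power of the posterior standard deviation times a function of the standardized distance to the threshold. To our knowledge, the convergence exponent has not been determined for these AFs or for any version of the straddle.

The optimal exponent itself is familiar. It equals the minimax exponent of active classification over Hölder classes with margin parameter one (Minsker, 2012; Locatelli et al., 2017). Those works attain it up to logarithmic factors with elimination algorithms.

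On the negative side, Takeno et al. (2024) give an instance on which GP-UCB with a constant parameter has linear regret. Our exploration bound is in the spirit of Lai and Robbins (1985). Its consequence for tail probabilities parallels the heavy regret tails found by Fan and Glynn (2021).

The proofs use the log-determinant argument of Srinivas et al. (2010), localized to small cells as in Janz et al. (2020) and Iwazaki (2025). They also use the classical construction of local times (Geman and Horowitz, 1980).

### 1.2. Contribution

- We prove an almost sure lower bound on the exploration of every policy with a polynomial rate (Theorem 4.2).
- We determine the convergence exponent of the randomized straddle for every distribution that has a tail index, and of every weighted uncertainty sampling rule with a Gaussian-type weight. Above a sharp threshold, these rules are Bayes-optimal up to a constant (Theorem 4.3). This includes the unmodified algorithm of Inatsu et al. (2024), whose exponent is more than twice the one previously guaranteed.
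- For $\nu<1$, every nondecreasing deterministic schedule loses a power of $\log t$ (Theorem 4.4). Randomization therefore gives a provable gain.
- For the randomized straddle, polynomial dependence on $\delta^{-1}$ is unavoidable (Theorem 4.5).

## 2. Preliminary

Let $\mathcal X=[0,1]^d$, $\theta\in\mathbb R$ and $H^*=\{x\in\mathcal X: f(x)\ge\theta\}$. On $\mathbb R^d$, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail probability. The following is assumed throughout.

**Assumption 2.1.** The function $f$ is a continuous sample path of $\mathcal{GP}(0,k)$, where $k(x,x)=1$ and, for some $\nu>0$,
$$k(x,x')=\int e^{i\xi\cdot(x-x')}S(\xi)\,d\xi,\qquad S(\xi)\asymp(1+\|\xi\|^2)^{-\nu-d/2}.$$
Moreover, $\alpha:=\min\{\nu,1\}<d$.

This covers all Matérn kernels when $d\ge2$, and those with $\nu<1$ when $d=1$.

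**Gaussian Process Model.** A *policy* chooses $x_t$ as a measurable function of the history $\mathcal F_{t-1}$ and a fresh independent random seed. It observes $f(x_t)$ plus independent $N(0,\sigma_{\rm noise}^2)$ noise, where $\sigma_{\rm noise}>0$. Given $\mathcal F_t$, the function $f$ is a GP with the usual posterior mean $\mu_t$ and variance $\sigma_t^2$. Conditioning also on the next seed does not change this law. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and
$$z_t(x)=\frac{|\mu_t(x)-\theta|}{\sigma_t(x)},\qquad Z_t=z_{t-1}(x_t).$$

The rates are expressed through
$$\kappa=2+\frac{d-\alpha}{\nu},\qquad \rho_q=\frac{1+q}{\kappa}=\frac{(1+q)\nu}{2\nu+d-\alpha}<1\qquad(q=0,1).$$
Put $n(\epsilon)=\epsilon^{-\kappa}$ if $\nu\ne1$, and $n(\epsilon)=\epsilon^{-\kappa}\sqrt{1+\log_+(1/\epsilon)}$ if $\nu=1$. Define $\epsilon_t$ by $n(\epsilon_t)=t$. Then $\epsilon_t^{1+q}=t^{-\rho_q}$, apart from a logarithmic factor when $\nu=1$.

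## 3. Methods

### 3.1. Level Set Estimation

**Definition 3.1 (Estimate and Loss).** After $t$ observations, the estimate is $H_t=\{\mu_t\ge\theta\}$. For $q\in\{0,1\}$, let
$$r^{(q)}(H)=\int_{H\triangle H^*}|f(x)-\theta|^q\,dx,\qquad r_t^{(q)}=r^{(q)}(H_t),\qquad \mathcal R_q(t)=\mathbb E\,r_t^{(q)}.$$
The *convergence exponent* of a policy is $e_q=\sup\{a\ge0:\mathcal R_q(t)=O(t^{-a})\}$.

Up to a shift of the time index, $r_t^{(1)}$ is the loss of Inatsu et al. (2024). The misclassified volume $r_t^{(0)}$ controls the F-score, since $r_t^{(0)}/2\le1-{\rm Fscore}_t\le r_t^{(0)}/{\rm Vol}(H^*)$.

The posterior law of $f(x)$ is Gaussian, so $H_t$ minimizes the posterior expected loss at every point. Hence no other estimate has smaller expected loss, and $\mathcal R_q(t)$ is nonincreasing. With $\psi_q(z)=\int_0^\infty u^q\phi(z+u)\,du$,
$$\mathbb E_t r_t^{(q)}=\int_{\mathcal X}\sigma_t^q\,\psi_q(z_t)\,dx,\qquad \frac{c\,\phi(z)}{(1+z)^{1+q}}\le\psi_q(z)\le C\phi(z).\tag{3.1}$$

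### 3.2. Acquisition Function

We study two families and attach an *exploration index* $\lambda$ to their members. Ties may be broken in any measurable way.

**Definition 3.2 (Straddle).** Given $\beta_t>0$, the point $x_t$ maximizes
$$a_{t-1}(x)=\max\{\beta_t^{1/2}\sigma_{t-1}(x)-|\mu_{t-1}(x)-\theta|,\,0\}.$$
The straddle is *randomized* if the $\beta_t$ are i.i.d. seeds. Its index is then
$$\lambda=\lim_{u\to\infty}\frac{u}{2\log(1/\mathbb P(\beta_1\ge u))},$$
provided that this limit exists and is finite. We set $\lambda=\infty$ if $\mathbb P(u\le\beta_1\le4u)=e^{-o(u)}$.

Bounded distributions have $\lambda=0$, and $\chi^2_2$ has $\lambda=1$. A gamma distribution with scale $s$ has $\lambda=s/2$. Pareto distributions have $\lambda=\infty$.

**Definition 3.3 (Weighted Uncertainty Sampling).** Let $g:[0,\infty)\to(0,1]$ be continuous, with $\log g(z)\sim-z^2/(2p)$ as $z\to\infty$ for some $p\in(0,\infty)$. The point $x_t$ maximizes $\sigma_{t-1}(x)\,g(z_{t-1}(x))$. The index is $\lambda=p/\kappa$.

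Taking a $p$-th root and rescaling, this includes every AF $\sigma^pG(z)$ with $G$ positive, continuous and $\log G(z)\sim-z^2/2$.

## 4. Theoretical Analysis

All proofs are in the Appendix. We begin with the two benchmarks.

**Theorem 4.1.** There is $c>0$ such that every policy satisfies $\mathcal R_q(t)\ge c\,\epsilon_t^{1+q}$ for all $t\ge1$. Every non-adaptive design satisfies $\mathcal R_q(t)\ge c\,t^{-(1+q)\nu/(2\nu+d)}$, and uncertainty sampling attains this order.

The next theorem shows that every successful method must query points whose classification already looks almost certain.

**Theorem 4.2 (Necessary Exploration).** Consider any policy and any $\mathcal F_t$-measurable estimates $\hat H_t$. Suppose that, for some $a,\eta>0$ and $q\in\{0,1\}$,
$$\mathbb P\big(r^{(q)}(\hat H_t)>t^{-\eta}\big)=O(t^{-a}).\tag{4.1}$$
Then
$$\limsup_{t\to\infty}\frac{Z_t^2}{2\log t}\ge a\qquad\text{almost surely.}$$
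In particular, for every policy this upper limit is almost surely at least $e_q$.

For both families of Section 3.2, this is the only obstacle to the optimal exponent.

**Theorem 4.3 (Sharp Threshold).** For a randomized straddle or weighted uncertainty sampling rule with index $\lambda$, and for $q\in\{0,1\}$,
$$e_q=\min\{\lambda,\rho_q\}.$$
If $\lambda>\rho_q$, then for all $t\ge1$,
$$\mathcal R_q(t)\le C\epsilon_t^{1+q}\le C'\inf_{\text{all policies}}\mathcal R_q(t).$$

Since $\rho_q<1$, the $\chi^2_2$ straddle is optimal up to a constant for both losses under every prior in Assumption 2.1. Moreover, $\rho_1\to1$ as $\nu\to\infty$. Thus $\lambda=1$ is the smallest index with this property.

The randomized straddle meets the requirement of Theorem 4.2 through rare large draws. A monotone schedule has to meet it by using a large parameter in every later round, and this has a cost.

**Theorem 4.4 (Deterministic Schedules).** Let $\nu<1$. For the straddle with any deterministic nondecreasing sequence $(\beta_t)$,
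$$\limsup_{t\to\infty}\frac{\mathcal R_q(t)}{t^{-\rho_q}(\log t)^{\rho_q/2}}>0.$$

Finally, we turn to high-probability bounds. Let $R_t=\sum_{s=1}^t r_s^{(1)}$.

**Theorem 4.5 (Dependence on $\delta$).** Consider a rule as in Theorem 4.3 with $\lambda<\infty$, and let $C,u,\eta>0$. Suppose that, for all $t\ge1$ and $\delta\in(0,1)$,
$$\mathbb P\big(r_t^{(1)}\le C\delta^{-u}t^{-\eta}\big)\ge1-\delta.$$
Then $u\lambda\ge\eta$. The same holds with $R_t/t$ in place of $r_t^{(1)}$. In particular, for the $\chi_2^2$ straddle, neither quantity admits a bound $C(\log(e/\delta))^m\sqrt{\gamma_t/t}$ with probability $1-\delta$, for any constants $C$ and $m$.

## 5. Examples

The table applies Theorems 4.1 and 4.3 to specific AFs. In its last column, $\nu=3/2$ and $d=2$. There the bound $\sqrt{\gamma_t/t}$ gives only $e_1\ge3/10$.

| AF | $\lambda$ | $e_0$ | $e_1$ | Value of $e_1$ |
|---|---|---|---|---|
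| Straddle with constant $\beta$ | $0$ | $0$ | $0$ | $0$ |
| Expected feasibility (Bichon et al., 2008) | $1/\kappa$ | $1/\kappa$ | $1/\kappa$ | $3/8$ |
| Largest expected loss, $\sigma\psi_1(z)$ | $1/\kappa$ | $1/\kappa$ | $1/\kappa$ | $3/8$ |
| $\chi_2^2$ straddle averaged over $\beta$, $\sqrt{2\pi}\,\sigma\bar\Phi(z)$ | $1/\kappa$ | $1/\kappa$ | $1/\kappa$ | $3/8$ |
| Uncertainty sampling | n/a | $\frac{\nu}{2\nu+d}$ | $\frac{2\nu}{2\nu+d}$ | $3/5$ |
| Contour improvement (Ranjan et al., 2008) | $2/\kappa$ | $1/\kappa$ | $2/\kappa$ | $3/4$ |
| $\sigma^3\bar\Phi(z)$ | $3/\kappa$ | $1/\kappa$ | $2/\kappa$ | $3/4$ |
| $\chi^2_2$ straddle | $1$ | $1/\kappa$ | $2/\kappa$ | $3/4$ |

We always have $1/\kappa<2\nu/(2\nu+d)$. Hence, for the loss $r^{(1)}$, the three rules with $\lambda=1/\kappa$ are polynomially worse than a design that ignores the threshold. The last two rules are optimal up to a constant. Thus randomization repairs the straddle, although a suitably weighted deterministic rule also works.

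Theorem 4.3 also covers an error of scale. Suppose that the model's kernel and noise variance are both $s^{-2}$ times the true ones. Then $\mu_t$ is unchanged, and the $\chi^2_2$ straddle behaves as a correctly specified straddle with $\lambda=s^{-2}$. Its exponent is $\min\{s^{-2},\rho_q\}$. A Pareto distribution gives the optimal order for every $s$.

## 6. Conclusion

Under Matérn-type priors, a single tail index determines the convergence exponent of the randomized straddle and of weighted uncertainty sampling. The chi-squared distribution lies above the threshold and is Bayes-optimal up to a constant. For rough priors, no nondecreasing deterministic schedule is. The price of the chi-squared choice is a polynomial failure probability.

The results have three limitations. First, the lower bounds specific to an algorithm hold along a sequence of times, and we do not determine subpolynomial factors when $\lambda\le\rho_q$. Second, squared exponential kernels and the case $d=1\le\nu$ are not covered. Third, the results concern rates, with constants that depend on the prior and on $d$, and we report no simulations.

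# Appendix

Constants $c,C>0$ may depend on $d,k,\theta,\sigma_{\rm noise}$. In arguments about a specific rule, they may also depend on that rule and on fixed exponents.

For $h\in(0,1]$, let $\omega(h)=h^\alpha$ if $\nu\neq1$, and $\omega(h)=h\sqrt{\log(e/h)}$ if $\nu=1$. Then $\omega(h)/h^\alpha$ is nonincreasing and $\omega(h)\ge\max\{h^\nu,h^d\}$. If $h\asymp\epsilon^{1/\nu}$, then $n(\epsilon)\asymp\epsilon^{-2}h^{-d}\omega(h)$. For $u\ge1$,
$$u^\kappa n(\epsilon)\le n(\epsilon/u)\le u^\kappa\sqrt{\log(eu)}\;n(\epsilon).\tag{A.1}$$
*Cells* are the closed dyadic subcubes of $\mathcal X$ of a given side.

## A. Auxiliary Lemmas

### A.1. The Prior and the Posterior Variance

**Lemma A.1.** Let $Q\subset\mathcal X$ be a cube of side $h$.

1. We have $\|f(x)-f(y)\|_2\asymp\omega(|x-y|)$ and $\sqrt{1-k(x,y)^2}\ge c\,\omega(|x-y|)$.
2. The Hölder norm $\Xi=\|f\|_{C^{\alpha/2}}$ satisfies $\mathbb P(\Xi>u)\le Ce^{-cu^2}$.
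3. We have $\|{\rm osc}_Qf\|_2\le C\omega(h)$. There is a linear map $I_Q$, of rank $D$ depending only on $(\nu,d)$, such that $\|\sup_Q|f-I_Qf|\|_2\le Ch^\nu$. The latter bound also holds for $f-\mu_t$ conditionally on $\mathcal F_t$.

*Proof.* (1) The squared norm equals $2\int(1-\cos\xi\cdot(x-y))S(\xi)\,d\xi$. For the upper bound, use $1-\cos u\le\min\{2,u^2\}$. For the lower bound, integrate only over $\|\xi\|\le1/\|x-y\|$, where $1-\cos u\ge u^2/4$. The frequencies $\|\xi\|\le d^{-1/2}$ give $1+k(x,y)\ge c$, which proves the second claim.

(2) This follows from (1) by the theorems of Kolmogorov and Fernique.

(3) Split $f=f_{\rm lo}+f_{\rm hi}$ spectrally at $\|\xi\|=1/h$, and rescale $Q$ to the unit cube. The process $h^{-\nu}f_{\rm hi}$ then has bounded variance, and its increments have standard deviation at most $C|u-u'|^{\alpha/2}$.

Put $s_j^2=\int_{\|\xi\|\le1/h}\|\xi\|^{2j}S(\xi)\,d\xi$. A derivative of $f_{\rm lo}$ of order $j$ in the original variable, divided by $s_j$, obeys the same two bounds. Dudley's entropy bound shows that the suprema over $Q$ of $|f_{\rm hi}|$ and of such a derivative have $L^2$ norms at most $Ch^\nu$ and $Cs_j$, respectively.

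Since $hs_1\le C\omega(h)$, the oscillation bound follows. For $J=\lfloor\nu\rfloor+1$ we have $h^Js_J\le Ch^\nu$. Thus the Taylor polynomial of $f_{\rm lo}$ of degree $J-1$ approximates $f$ on $Q$ to the required accuracy. Let $I_Q$ be tensor-product interpolation of degree $J$ on an equispaced grid of $Q$. It reproduces this polynomial, and its operator norm does not depend on $h$. This proves the bound for $f$.

For a fixed design, $f$ is the sum of the independent centered processes $f-\mu_t$ and $\mu_t$. Jensen's inequality transfers the bound to $f-\mu_t$. For an adaptive design, the conditional law of $f-\mu_t$ is that of the realized fixed design. ∎

**Lemma A.2.** For $x\in\mathcal X$ and $h\in(0,1]$,
$$\sigma_t^{-2}(x)\le C_1h^{-2\nu}+\sigma_{\rm noise}^{-2}\,\#\{s\le t:|x_s-x|\le h\}.$$
In particular, $\sigma_t\ge c(1+t)^{-1/2}$. Moreover, for each $\epsilon\in(0,1]$ there is $h\asymp\epsilon^{1/\nu}$ such that, for all $t\ge1$, the set $\{\sigma_t\le\epsilon\}$ meets at most $Ct\epsilon^2$ cells of side $h$.

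*Proof.* The posterior covariance is the reproducing kernel for the squared norm $\|u\|_k^2+\sigma_{\rm noise}^{-2}\sum_{s\le t}u(x_s)^2$. Hence this quantity is at least $\sigma_t^{-2}(x)$ whenever $u(x)=1$. Take $u=\chi((\cdot-x)/h)$, where $\chi$ is smooth, supported in $[-1,1]^d$, and $0\le\chi\le\chi(0)=1$. Then $\|u\|_k^2\le C\int|\hat u|^2/S\le C_1h^{-2\nu}$.

For the last claim, take the smallest dyadic $h\le1$ with $C_1h^{-2\nu}\le\epsilon^{-2}/2$. If there is none, then $\epsilon\ge c$ and $h=1$ works. Otherwise, each cell meeting $\{\sigma_t\le\epsilon\}$ has at least $c\epsilon^{-2}$ queries within distance $h$. Each query is counted for at most $4^d$ cells. ∎

**Lemma A.3.** There is $c_0\in(0,1]$ with the following property. Let $\epsilon\le1\le K$, and let $Q$ be a cube of side at most $c_0\epsilon^{1/\nu}$. Suppose that rounds $s_1<\dots<s_N$ satisfy
$$x_{s_i}\in Q,\qquad\sigma_{s_i-1}(x_{s_i})\ge\epsilon,\qquad\sigma_{s_1-1}(x_{s_i})\le K\epsilon .$$
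Then $N\le CK^2\epsilon^{-2}$.

*Proof.* The statement concerns only the design, which we regard as fixed. Let $\Sigma$ be the covariance matrix of $(f(x_{s_i})/\sigma_{\rm noise})_i$ after $s_1-1$ observations. Omitting intermediate observations can only increase variances. The chain rule for determinants therefore gives
$$\log\det(I+\Sigma)\ge N\log(1+\epsilon^2/\sigma_{\rm noise}^2)\ge cN\epsilon^2.$$
Write $f=I_Qf+(f-I_Qf)$. By Lemma A.1, $\Sigma\preceq A+B$ for positive semidefinite matrices with ${\rm rank}\,A\le D$, ${\rm tr}\,A\le CK^2N\epsilon^2$ and ${\rm tr}\,B\le Cc_0^{2\nu}N\epsilon^2$. Hence
$$cN\epsilon^2\le D\log(1+{\rm tr}\,A)+{\rm tr}\,B\le CK\sqrt{N\epsilon^2}+Cc_0^{2\nu}N\epsilon^2.$$
For small $c_0$, the last term can be absorbed on the left. ∎

### A.2. The Size of the Level Set

Let $B_w=\{x:|f(x)-\theta|\le w\}$ and $V(w)={\rm Vol}(B_w)$. Let $M(h,w)$ be the number of cells of side $h$ that meet $B_w$.

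**Lemma A.4.** We have $\|V(w)\|_2\le Cw$ and $\|M(h,w)\|_2\le Ch^{-d}(w+\omega(h))$. For a cell $Q$ of side $h$, the ratio ${\rm Vol}(Q\cap B_w)/(2w)$ converges in $L^2$ as $w\to0$. Its limit $L(Q)$ satisfies $\mathbb E L(Q)^2\le Ch^{2d}/\omega(h)$.

*Proof.* For $x\ne y$, the density $p_{x,y}$ of $(f(x),f(y))$ is continuous and at most $C/\omega(|x-y|)$. Since $\alpha<d$,
$$\int_Q\int_Q\frac{dx\,dy}{\omega(|x-y|)}\le \frac{Ch^{2d}}{\omega(h)}.$$
Taking $Q=\mathcal X$ bounds $\|V(w)\|_2$. By dominated convergence, the expected product of the ratios at $w$ and $w'$ tends to $\int_Q\int_Qp_{x,y}(\theta,\theta)\,dx\,dy$ as $w,w'\to0$. The ratios are therefore Cauchy in $L^2$, and the bound on $L(Q)$ follows.

Next, take distinct cells $Q,Q'$ with centers $x,y$. Let $\zeta=(\zeta_1,\zeta_2)$ be an orthonormalization of $(f(x),f(y))$. Write $f=\zeta_1u_1+\zeta_2u_2+f^\perp$, where $u_i=\mathbb E[\zeta_if]$ and $f^\perp$ is independent of $\zeta$. By Lemma A.1, each $u_i$ oscillates by at most $C\omega(h)$ on a cell. Also, $Y={\rm osc}_Qf^\perp+{\rm osc}_{Q'}f^\perp$ satisfies $\|Y\|_2\le C\omega(h)$.

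If both cells meet $B_w$, then $f(x)$ and $f(y)$ are within $w+Y+C\omega(h)\|\zeta\|$ of $\theta$. Condition on $Y$ and split according to $j\le\|\zeta\|<j+1$. The probability is at most
$$\sum_{j\ge0}\frac{Ce^{-j^2/2}\,\mathbb E\big(w+Y+C(j+1)\omega(h)\big)^2}{\omega(|x-y|)}\le\frac{C(w+\omega(h))^2}{\omega(|x-y|)}.$$
The same argument for one cell gives probability at most $C(w+\omega(h))$. Sum over cells and pairs of cells, and use $h^{-d}\omega(h)\ge1$. ∎

Write $L=L(\mathcal X)$ and define
$$\Lambda_t(A)=\int_A\frac{\phi(z_t(x))}{\sigma_t(x)}\,dx.$$
The integrand is the posterior density of $f(x)$ at $\theta$. Since $\sigma_t$ is bounded below, bounded convergence gives $\Lambda_t(Q)=\mathbb E_tL(Q)$. In particular, $\mathbb E\Lambda_t(\mathcal X)=\mathbb EL=\phi(\theta)$.

For integers $j\ge0$, let $S_t(\epsilon,j)=\{x:\epsilon<\sigma_t\le2\epsilon,\ j\le z_t<j+1\}$. Each point of this set lies in $B_{2(j+2)\epsilon}$ with posterior probability at least $1/2$. Thus
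$${\rm Vol}\,S_t(\epsilon,j)\le2\,\mathbb E_tV(2(j+2)\epsilon).\tag{A.2}$$

**Lemma A.5.** Consider any policy. Let $t\ge1$, let $\tau\le t$ be a stopping time, and let $\epsilon\le1\le K$.

1. $\mathbb E\int\mathbf 1\{\epsilon<\sigma_\tau\le2\epsilon,\ z_\tau\ge K\}\,\sigma_\tau^{-1}\phi(z_\tau/2)\,dx\le Ce^{-K^2/10}$.
2. $\mathbb E\Lambda_\tau(\sigma_\tau\le\epsilon)\le C\sqrt{t/n(\epsilon)}$.
3. If $\mathbb E\Lambda_t(\sigma_t>\epsilon)\ge\phi(\theta)/2$, then $\mathcal R_q(t)\ge c\,\epsilon^{1+q}$.

*Proof.* (1) By (A.2) and optional stopping, $\mathbb E\,{\rm Vol}\,S_\tau(\epsilon,j)\le C(j+1)\epsilon$. The left side is therefore at most $C\sum_{j\ge\lfloor K\rfloor}(j+1)e^{-j^2/8}$.

(2) Use the cells of Lemma A.2. The Cauchy–Schwarz inequality gives $\Lambda_\tau(\sigma_\tau\le\epsilon)^2\le Ct\epsilon^2\sum_Q\Lambda_\tau(Q)^2$. Since $\mathbb E\Lambda_\tau(Q)^2\le\mathbb EL(Q)^2$, its expectation is at most $Ct\epsilon^2h^d/\omega(h)\asymp t/n(\epsilon)$.

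(3) Apply (1) at the scales $2^i\epsilon$, $i\ge0$. The set $\{\sigma_t>\epsilon,\ z_t\ge K\sigma_t/\epsilon\}$ has expected $\Lambda_t$-measure at most $C\sum_ie^{-4^iK^2/10}$. This is at most $\phi(\theta)/4$ for a large constant $K$. On the rest of $\{\sigma_t>\epsilon\}$ we have $\sigma_t/(1+z_t)\ge\epsilon/(1+K)$. The claim follows because (3.1) gives
$$\mathbb E_tr_t^{(q)}\ge c\int\Big(\frac{\sigma_t}{1+z_t}\Big)^{1+q}d\Lambda_t.\qquad∎$$

## B. Proofs

### B.1. Proof of Theorem 4.1

Take $\epsilon=\epsilon_t/u$ for a large constant $u$. By (A.1) and Lemma A.5(2), $\mathbb E\Lambda_t(\sigma_t\le\epsilon)\le Cu^{-\kappa/2}\le\phi(\theta)/2$. Lemma A.5(3) gives the first claim.

For a non-adaptive design, condition on the design. By Lemma A.2, $\{\sigma_t\le\epsilon\}$ lies in a deterministic union $A$ of cells with ${\rm Vol}(A)\le Ct\epsilon^{2+d/\nu}$. We have $\mathbb E\Lambda_t(A)=\phi(\theta){\rm Vol}(A)$. Thus Lemma A.5(3) applies with $\epsilon=ct^{-\nu/(2\nu+d)}$.

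Under uncertainty sampling, Lemma A.3 with $K=2$ shows that $\max\sigma_{s-1}\in(\epsilon,2\epsilon]$ in at most $C\epsilon^{-2-d/\nu}$ rounds. Summing over dyadic scales gives $\max\sigma_t\le Ct^{-\nu/(2\nu+d)}$. Finally, (3.1) gives $\mathbb E_tr_t^{(q)}\le C(\max\sigma_t)^{1+q}\Lambda_t(\mathcal X)$. ∎

### B.2. Proof of Theorem 4.2

**Lemma B.1.** Under (4.1), almost surely $\mu_t\to f$ uniformly and every nonempty open subset of $\mathcal X$ is queried infinitely often.

*Proof.* The loss of $\hat H_t$ tends to zero in probability and is at most $1+\sup|f-\theta|$. Its expectation therefore tends to zero, and so does $\mathcal R_q(t)$.

We have $\|\mu_t\|_{C^{\alpha/2}}\le\mathbb E_t\Xi$, and this martingale is almost surely bounded. In particular, $m=\sup_{t,x}|\mu_t(x)-\theta|$ is finite. Let $\sigma_\infty$ be the decreasing limit of $\sigma_t$. By (3.1), for every $t$,
$$\mathbb E_tr_t^{(q)}\ge\int_{\{\sigma_\infty>0\}}\sigma_\infty^q\,\psi_q(m/\sigma_\infty)\,dx.$$
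Hence, almost surely, $\sigma_\infty=0$ almost everywhere. Lemma A.2 gives the claim about queries.

Martingale convergence at rational points and equicontinuity show that $\mu_t$ converges uniformly. The limit is $f$, because $\mathbb E\int(f-\mu_t)^2=\mathbb E\int\sigma_t^2\to0$. ∎

*Proof of Theorem 4.2.* Fix $a'\in(0,a)$ and a large power of two $T$. Put $\bar z=\sqrt{2a'\log(2T)}$. Let $F_T$ be the event that some round $s\in(T,2T]$ satisfies
$$\sigma_{s-1}(x_s)\ge1/\log T\qquad\text{and}\qquad Z_s\le\bar z.$$

We first show that $F_T$ is rare. Consider the first such round $s$, and condition on the information available just before its observation. This information determines $x_s$ and $\hat H_T$. Choose a cube $Q\subset\mathcal X$ containing $x_s$, of side $\ell=(2\log^2T)^{-2/\alpha}$.

Suppose that $\hat H_T$ covers at least half of $Q$. With conditional probability at least $\bar\Phi(\bar z+1)$,
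$$f(x_s)\le\theta-\sigma_{s-1}(x_s)\le\theta-1/\log T.$$
If also $\Xi\le\log T$, then $f\le\theta-1/(2\log T)$ on $Q$. For large $T$ this implies
$$r^{(q)}(\hat H_T)\ge\ell^d/(4\log T)>T^{-\eta}.$$
If $\hat H_T$ covers less than half of $Q$, the same argument applies with the signs reversed. Summing over $s$ gives
$$\mathbb P(F_T)\,\bar\Phi(\bar z+1)\le\mathbb P\big(r^{(q)}(\hat H_T)>T^{-\eta}\big)+\mathbb P(\Xi>\log T)=O(T^{-a}).$$
Since $\bar\Phi(\bar z+1)=T^{-a'+o(1)}$, the Borel–Cantelli lemma shows that almost surely only finitely many $F_T$ occur.

Now consider an outcome with $\limsup Z_s^2/(2\log s)<a'$. For all large $T$ and all $s\in(T,2T]$ we have $Z_s\le\bar z$, and hence $\sigma_{s-1}(x_s)<1/\log T$. Therefore $|\mu_{s-1}(x_s)-\theta|\le\bar z/\log T\to0$. By Lemma B.1, $f(x_s)\to\theta$ and every point of $\mathcal X$ is a limit point of $(x_s)$. This forces $f\equiv\theta$, which has probability zero. Letting $a'\uparrow a$ proves the first claim.

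If $\mathcal R_q(t)=O(t^{-a})$, Markov's inequality gives (4.1) with exponent $a-\eta$ for every small $\eta>0$. This proves the last claim. ∎

### B.3. Proof of Theorem 4.3

Lemmas B.2 and B.3 give the upper bounds on the loss, and Lemma B.4 gives the lower bound.

First, there is a constant $K_0\ge1$ such that, for every cube $Q$ of side at most $\epsilon^{1/\nu}$,
$$\mathbb P\big(|f-\mu_t|\le K_0(\sigma_t+\epsilon)\text{ on }Q\ \big|\ \mathcal F_t\big)\ge1/2.\tag{B.1}$$
To see this, let $P=I_Q(f-\mu_t)$. It is a centered Gaussian element of a $D$-dimensional space. Hence $|P(x)|\le\|\zeta\|\,{\rm sd}(P(x))$ for all $x\in Q$, with one standard normal vector $\zeta\in\mathbb R^D$. By Lemma A.1, the supremum of the remainder has $L^2$ norm at most $C\epsilon$, and so ${\rm sd}(P(x))\le\sigma_t(x)+C\epsilon$. Markov's inequality gives (B.1).

Put $K_1=K_0+1$. For $b\ge K_1$, call round $s$ *$b$-regular* if
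$$Z_s\le b,\qquad\text{and}\qquad\sigma_{s-1}(x)\le b\,\sigma_{s-1}(x_s)\ \text{ whenever }z_{s-1}(x)\le K_1.$$
In the next two lemmas, $W\ge0$ is any square-integrable function of $f$, and $W_s=\mathbb E_sW$.

**Lemma B.2.** For every policy, $b\ge K_1$ and $\epsilon>0$,
$$\mathbb E\sum_{s\ge1}W_{s-1}\mathbf 1\{s\text{ is }b\text{-regular},\ \sigma_{s-1}(x_s)>\epsilon\}\le C\|W\|_2\,b^3\,n(\epsilon).$$

*Proof.* By (A.1) and summation over dyadic scales, it suffices to count the regular rounds with $\epsilon<\sigma_{s-1}(x_s)\le2\epsilon$, where $\epsilon<1$. Use cells of the largest dyadic side $h\le c_0\epsilon^{1/\nu}$, and assign to $x_s$ a cell $Q_s$ containing it.

Call a counted round *good* if the event in (B.1) holds for $Q_s$ at time $s-1$. Given the history and the seed of round $s$, a counted round is good with probability at least $1/2$.

In a good round, $|f(x_s)-\theta|\le2b\epsilon+3K_0\epsilon\le5b\epsilon$. Thus $x_s\in B:=B_{5b\epsilon}$. For any $x\in Q_s\cap B$,
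$$|\mu_{s-1}(x)-\theta|\le6b\epsilon+K_0\sigma_{s-1}(x).$$
If $\sigma_{s-1}(x)>6b\epsilon$, then $z_{s-1}(x)\le K_1$, and regularity gives the contradiction $\sigma_{s-1}(x)\le2b\epsilon$. Hence $\sigma_{s-1}\le6b\epsilon$ on $Q_s\cap B$.

All good queries assigned to a cell $Q$ lie in $Q\cap B$. Applying the last bound at the first of them shows that Lemma A.3 applies with $K=6b$. The total number $N$ of good rounds is therefore at most $Cb^2\epsilon^{-2}M(h,5b\epsilon)$. Lemma A.4 gives $\|N\|_2\le Cb^3n(\epsilon)$.

By the Cauchy–Schwarz and Doob inequalities, the weighted count has expectation at most
$$2\,\mathbb E\big[N\sup_sW_s\big]\le4\|N\|_2\|W\|_2.\qquad∎$$

**Lemma B.3.** Consider a rule with index $\lambda$, and let $0<\lambda'<\lambda$. Let $A_s(\epsilon,j)$ be the event that some $x$ has $\sigma_s(x)>\epsilon$ and $z_s(x)<j+1$. Then
$$\mathbb E\sum_{s\ge0}W_s\mathbf 1_{A_s(\epsilon,j)}\le C\|W\|_2\,e^{j^2/(2\lambda')}\,n(\epsilon).$$

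*Proof for the randomized straddle.* Let $\pi(b)=\mathbb P(b\le\beta_1^{1/2}\le2b)$. Definition 3.2 gives $-b^{-2}\log\pi(b)\to1/(2\lambda)$. Fix $b_0\ge2K_1$ such that $\pi(b)>0$ for all $b\ge b_0$, and put $b=j+b_0$.

Suppose that $A_s(\epsilon,j)$ holds and $b\le\beta_{s+1}^{1/2}\le2b$. Then $\max a_s>\epsilon$. Consequently, $Z_{s+1}\le2b$ and $\sigma_s(x_{s+1})>\epsilon/(2b)$. If $z_s(x)\le K_1$, then
$$\tfrac12\beta_{s+1}^{1/2}\sigma_s(x)\le a_s(x)\le a_s(x_{s+1})\le\beta_{s+1}^{1/2}\sigma_s(x_{s+1}).$$
So round $s+1$ is $2b$-regular. Since $\beta_{s+1}$ is independent of $\mathcal F_s$, Lemma B.2 bounds the required sum by $C\|W\|_2\,b^3\,n(\epsilon/(2b))/\pi(b)$. Now use (A.1) and $\lambda'<\lambda$.

*Proof for weighted uncertainty sampling.* Put $g_j^-=\min_{[0,j+1]}g$ and $g_l^+=\max_{[l,l+1]}g$. Let $b_0=\max\{K_1,1/\min_{[0,K_1]}g\}$.

Suppose that $l\le Z_{s+1}<l+1$. Because $x_{s+1}$ maximizes $\sigma_sg(z_s)$ and $g\le1$, round $s+1$ is $(l+b_0)$-regular. On $A_s(\epsilon,j)$ we also have $\sigma_s(x_{s+1})>\epsilon g_j^-/g_l^+$. By Lemma B.2 and (A.1), the required sum is at most
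$$C\|W\|_2\,n(\epsilon g_j^-)\sum_{l\ge0}(l+b_0)^3(g_l^+)^\kappa\le C\|W\|_2\,n(\epsilon)\,(g_j^-)^{-\kappa}\sqrt{\log(e/g_j^-)}.$$
Finally, $-\kappa\log g_j^-\sim\kappa j^2/(2p)=j^2/(2\lambda)$. ∎

**Lemma B.4.** If a rule with index $\lambda$ satisfies (4.1) for some estimates $\hat H_t$, then $a\le\lambda$.

*Proof.* We may assume $\lambda<\infty$. By Theorem 4.2, it suffices to show that $\limsup Z_t^2/(2\log t)\le\lambda$ with positive probability.

*Straddle.* The event $\{\min f<\theta<\max f\}$ has positive probability. On it, Lemma B.1 shows that $\mu_{t-1}$ takes the value $\theta$ for all large $t$. Then $\max a_{t-1}>0$, so
$$Z_t^2<\beta_t\quad\text{for all large }t.\tag{B.2}$$
This step holds for any sequence $\beta_t>0$. In the i.i.d. case, the Borel–Cantelli lemma gives $\limsup\beta_t/(2\log t)\le\lambda$.

*Weighted uncertainty sampling.* Fix $\eta'>0$. For a large power of two $T$, put $\epsilon=T^{-1/\kappa-\eta'}$ and $K=\sqrt{\eta'\log T}$. Let $\tau_T$ be the first $t\in[T,2T)$ at which no point has both $\sigma_t>\epsilon$ and $z_t<K$. Set $\tau_T=2T$ if there is no such time.

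Apply Lemma A.5(2), and apply Lemma A.5(1) at the $O(\log T)$ dyadic scales above $\epsilon$. This gives
$$\mathbb E[L;\,\tau_T<2T]=\mathbb E[\Lambda_{\tau_T}(\mathcal X);\,\tau_T<2T]\le CT^{-\kappa\eta'/2}+CT^{-\eta'/10}\log T.$$
The right side is summable over powers of two. Hence, almost surely on $\{L>0\}$, we have $\tau_T=2T$ for all large $T$. This event has positive probability because $\mathbb EL=\phi(\theta)$.

When $\tau_T=2T$, every $t\in[T,2T)$ satisfies
$$g(Z_{t+1})\ge\max_x\sigma_t(x)g(z_t(x))\ge\epsilon\min_{[0,K]}g=t^{-1/\kappa-\eta'-\eta'/(2p)+o(1)}.$$
Thus $\limsup Z_t^2/(2\log t)\le p/\kappa+p\eta'+\eta'/2$ on $\{L>0\}$. Let $\eta'\downarrow0$. ∎

*Proof of Theorem 4.3.* Theorem 4.1 gives $e_q\le\rho_q$. Lemma B.4 and Markov's inequality give $e_q\le\lambda$. It remains to bound the loss from above when $\lambda>0$.

Fix $0<a<\min\{1,\lambda\}$ and $\lambda'\in(a,\lambda)$. Take $W=V(2(j+2)\epsilon)$, so that $\|W\|_2\le C(j+1)\epsilon$. By (A.2),
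$${\rm Vol}\,S_s(\epsilon,j)\le2W_s\mathbf 1_{A_s(\epsilon,j)}.$$
We may either drop the indicator or apply Lemma B.3. Together with (A.1), this gives
$$\begin{aligned}\frac1t\sum_{s=0}^{t-1}\mathbb E\,{\rm Vol}\,S_s(\epsilon,j)&\le C(j+1)\,\epsilon\,\min\Big\{1,\ e^{j^2/(2\lambda')}\frac{n(\epsilon)}t\Big\}\\&\le C(j+1)\,\epsilon\,e^{aj^2/(2\lambda')}\min\{1,(\epsilon_t/\epsilon)^{a\kappa}\}.\end{aligned}$$
The second line uses $\min\{1,xy\}\le x^a\min\{1,y\}^a$ for $x\ge1$.

The sets $S_s(\epsilon,j)$ with $\epsilon=2^{-1},2^{-2},\dots$ and $j\ge0$ partition $\mathcal X$. On each of them, the integrand in (3.1) is at most $C\epsilon^qe^{-j^2/2}$. The sum over $j$ converges because $a<\lambda'$. Since $\mathcal R_q$ is nonincreasing,
$$\mathcal R_q(t)\le\frac1t\sum_{s=0}^{t-1}\mathcal R_q(s)\le C\sum_{\epsilon=2^{-1},2^{-2},\dots}\epsilon^{1+q}\min\{1,(\epsilon_t/\epsilon)^{a\kappa}\}.$$

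If $\lambda>\rho_q$, we can choose $a>\rho_q$, that is, $a\kappa>1+q$. The terms then decay geometrically on both sides of $\epsilon_t$, and the sum is at most $C\epsilon_t^{1+q}$. Theorem 4.1 gives the comparison with the best policy.

If $\lambda\le\rho_q$, then $a\kappa<1+q$, and the sum is at most $C\epsilon_t^{a\kappa}=t^{-a+o(1)}$. Letting $a\uparrow\lambda$ gives $e_q\ge\lambda$. ∎

### B.4. Proof of Theorem 4.4

Here $n(\epsilon)=\epsilon^{-1-d/\nu}$. If $e_q<\rho_q$, the claim is immediate. Otherwise, Theorem 4.2 and (B.2) give $\limsup\beta_t/(2\log t)\ge\rho_q$. Hence $\beta_{t_0}\ge\rho_q\log t_0$ for infinitely many $t_0$. For a large such $t_0$, put
$$b=\sqrt{\rho_q\log t_0},\qquad\epsilon=t_0^{-1/2},\qquad w=b\epsilon/2,\qquad t=\lfloor c_2\,b\,n(\epsilon)\rfloor,$$
where $c_2$ is a small constant chosen below. Then $t>t_0$ and $\log t\asymp\log t_0$.

Let $\tau$ be the first $s\in[t_0,t)$ such that
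$$\sigma_s(x)\le\epsilon+|\mu_s(x)-\theta|/b\qquad\text{for all }x.\tag{B.3}$$
Set $\tau=t$ if there is no such time.

*The event $\{\tau<t\}$.* Points with $|\mu_\tau-\theta|\le b\epsilon$ have $\sigma_\tau\le2\epsilon$. By Lemma A.2, their volume is at most $Ct\epsilon^{2+d/\nu}\le Cc_2w$.

Every other point has $z_\tau\ge b/2$ by (B.3). Its posterior density on $[\theta-w,\theta+w]$ is at most $\phi(z_\tau/2)/\sigma_\tau$. Since $\sigma_\tau\ge ct^{-1/2}$, there are $O(\log t)$ dyadic scales to consider. Lemma A.5(1) gives
$$\mathbb E\Big[\frac{V(w)}{2w};\ \tau<t\Big]\le Cc_2+Ce^{-b^2/40}\log t.$$
As $t_0\to\infty$, the last term vanishes and $V(w)/(2w)\to L$ in $L^2$. For small $c_2$ and large $t_0$, we obtain $\mathbb E[L;\tau<t]\le\phi(\theta)/2$. Equivalently,
$$\mathbb E[\Lambda_t(\mathcal X);\ \tau=t]\ge\phi(\theta)/2.\tag{B.4}$$

*The event $\{\tau=t\}$.* Suppose that $\sigma_s(x_{s+1})\le\epsilon$ for some $s\in[t_0,t)$. Then $\max a_s\le\beta_{s+1}^{1/2}\epsilon$. Monotonicity gives $\beta_{s+1}^{1/2}\ge b$, so (B.3) holds at time $s$, a contradiction. Thus every query in rounds $t_0+1,\dots,t$ has posterior standard deviation above $\epsilon$.

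Take a cube of side $c\epsilon^{1/\nu}$, small enough that $\|f(x)-f(y)\|_2\le\epsilon/2$ on it. After $N$ queries in this cube, comparison with the average of those observations gives $\sigma_s^2\le\epsilon^2/4+\sigma_{\rm noise}^2/N$ throughout the cube. The cube therefore receives at most $C\epsilon^{-2}$ queries in rounds $t_0+1,\dots,t$. It receives at most $t_0=\epsilon^{-2}$ earlier. Lemma A.2 now gives $\sigma_t>c\epsilon$ everywhere.

Combining this with (B.4) and Lemma A.5(3), we obtain, for infinitely many $t$,
$$\mathcal R_q(t)\ge c\,\epsilon^{1+q}\asymp(b/t)^{\rho_q}\asymp t^{-\rho_q}(\log t)^{\rho_q/2}.\qquad∎$$

### B.5. Proof of Theorem 4.5

Suppose that $u\lambda<\eta$. Choose $a\in(\lambda,\eta/u)$ and $\delta=t^{-a}$. The assumed bound gives (4.1) with $(\eta-au)/2$ in place of $\eta$. This contradicts Lemma B.4.

For $R_t/t$, let $\hat H_t$ be the majority vote of $H_1,\dots,H_t$. A point misclassified by $\hat H_t$ is misclassified by at least half of these sets. Hence $r^{(1)}(\hat H_t)\le2R_t/t$, and the same argument applies.

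Finally, Lemma A.3 with $K=1/\epsilon$ shows that any design has at most $C\epsilon^{-4-d/\nu}$ rounds with $\sigma_{s-1}(x_s)\ge\epsilon$. Therefore
$$\gamma_t=\sup_{x_1,\dots,x_t}\frac12\sum_{s\le t}\log\Big(1+\frac{\sigma_{s-1}^2(x_s)}{\sigma_{\rm noise}^2}\Big)\le C\big(t\epsilon^2+\epsilon^{-4-d/\nu}\big).$$
Optimizing over $\epsilon$ gives $\sqrt{\gamma_t/t}=O(t^{-\eta})$ for some $\eta>0$. A bound that is polylogarithmic in $1/\delta$ would then give the hypothesis of the theorem for every $u>0$, which is impossible. ∎
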